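# The First Vote Suffices: A Short Proof of Convergence for Decentralized and Collaborative Subspace Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the convergence theorem of Li, Wimalajeewa and Varshney for decentralized and collaborative subspace pursuit (DCSP). The proof has three steps: 1) the restricted isometry property puts a correct index in every initial local estimate; 2) with the neighborhood size that the theorem already requires, the first vote returns the entire support with probability at least 0.99; and 3) a node that holds the true support never changes it. No convergence theory for subspace pursuit and no analysis of later votes is needed. The constants and the probabilistic model are those of the original analysis. That model includes a uniformity assumption, introduced within the original proof, and an example shows that it cannot be omitted.

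## I. INTRODUCTION

In distributed compressive sensing, sensors that observe sparse signals with a common support cooperate to identify that support. Node $q$ of a network with $Q$ nodes holds

$$\mathbf y_q=\mathbf A_q\mathbf x_q, \tag{1}$$

where $\mathbf A_q$ is an $M\times N$ dictionary, all the $\mathbf x_q$ have the same support $T$ of size $K$, and $N>M\ge 2K$. When bandwidth is scarce, the nodes can exchange candidate indices and vote on them. The DCSP algorithm of Li, Wimalajeewa and Varshney [1] places such a vote in every round of subspace pursuit (SP) [2].

The main result of [1] has two parts. Both assume a restricted isometry constant $\delta=\delta_{3K}\le0.206$ and an explicit lower bound on the neighborhood size. First, a given correct index beats a given wrong index in the initial vote with probability at least 0.99 [1, Proposition 1]. Second, with a high but unspecified probability, the estimates $T_q^l$ converge to $T$ and satisfy [1, eq. (31)]

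$$\|\mathbf x_q(T\setminus T_q^l)\|_2\le\left[\frac{2\delta(1+\delta)}{(1-\delta)^3}\right]^l\frac{\sqrt{8\delta-8\delta^2}}{1+\delta}\,\|\mathbf x_q\|_2 . \tag{2}$$

The argument imports three estimates from the theory of SP [2, Appendix C and Theorems 3 and 4] and applies Hoeffding's inequality in every round. The later rounds are delicate, because the local estimates then depend on shared earlier votes and need not be independent.

Voting on indices was used earlier in [3], [4]. Sundman, Chatterjee and Skoglund [5] computed the reliability of a single index under a symmetric model of local errors. Recovery of a whole support by one vote was established for noisy statistical models by Amiraz, Krauthgamer and Nadler [6] and by Fonseca and Nadler [7]; see [8] for a scheme with several rounds. Those guarantees use a number of machines that grows with the dimension, whereas the neighborhood size required in [1] stays bounded as $N\to\infty$. Simpler or sharper analyses of SP are available [9], [10], but they concern only the local step. We know of no other proof of the DCSP theorem.

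In this paper, we remove the analysis of the iterations altogether. The simulations in [1, Section V] indicated that the initial vote can be exact in large neighborhoods. We prove that the neighborhood size assumed in the theorem is already large enough for this, so the left side of (2) is zero from the start. Apart from one elementary norm comparison, the tools are Markov's inequality in Chernoff's exponential form [11] and the convexity of a polynomial. Convexity removes the dependence on $N$, in the spirit of bounds for sampled elections that do not depend on the number of candidates [12].

Section II recalls the algorithm and its probabilistic model. Section III contains the whole proof and its consequence for communication. Section IV, on which the proof does not depend, shows why the model must be stated as a hypothesis. Section V concludes.

*Notations*: $T_c$ is the complement of $T$ in $\{1,\dots,N\}$. The symbols $\mathbf x(S)$ and $\mathbf A(S)$ denote the entries and columns indexed by $S$, and $\mathbf 1_S$ is the indicator vector of $S$. The set $\operatorname{top}_K(\mathbf c)$ consists of $K$ indices at which $\mathbf c$ is largest in magnitude. The set $G_q$ consists of node $q$ and its neighbors. The residual of the least-squares fit of $\mathbf y_q$ by the columns of $\mathbf A_q(S)$ is $\mathbf e_q(S)$.

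## II. ALGORITHM DESCRIPTION

In round $l$, each node $j$ sends a set $\Omega_j^l$ of $K$ indices to its neighbors. Node $q$ forms the vote counts

$$\boldsymbol\alpha_q^l(i)=|\{j\in G_q: i\in\Omega_j^l\}|.$$

---

**Algorithm 1 DCSP at node $q$, restated from [1]**

Initialization:

1) Send $\Omega_q^0=\operatorname{top}_K(\mathbf A_q^H\mathbf y_q)$, and set $T_q^0=\operatorname{top}_K(\boldsymbol\alpha_q^0)$.

Iteration $l\ge1$:

2) Fit $\mathbf y_q$ by least squares on the columns indexed by $T_q^{l-1}\cup\operatorname{top}_K(\mathbf A_q^H\mathbf e_q(T_q^{l-1}))$. Send the set $\Omega_q^l$ indexing the $K$ coefficients of largest magnitude.

3) Set $T_q^l=\operatorname{top}_K(\boldsymbol\alpha_q^l)$.

4) If $\|\mathbf e_q(T_q^l)\|_2\ge\|\mathbf e_q(T_q^{l-1})\|_2$, restore $T_q^l=T_q^{l-1}$ and raise a flag for this round. Exchange flags, and stop with output $T_q^l$ if all flags in $G_q$ are raised.

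---

The analysis in [1] takes place in the following model.

***Assumption 1*** (uniform selection): The sets $\Omega_j^0$ are independent. For each $j$, the probability $\Pr(\Omega_j^0=S)$ depends on the $K$-set $S$ only through $|S\cap T|$.

In [1], this uniformity is adopted within the proof of Proposition 1 by appeal to the principle of insufficient reason. It underlies the counting formulas (7), (8) and (19) of that paper. We state it as a hypothesis because the theorem is false for arbitrary fixed dictionaries (Section IV). We use it only in round 0.

Assumption 1 holds, for example, if the pairs $(\mathbf A_j,\mathbf x_j)$ are independent, their laws are invariant under relabelings of the indices that preserve $T$, and ties are broken uniformly at random. Indeed, such relabelings act transitively on the $K$-sets with a given value of $|S\cap T|$. This covers i.i.d. Gaussian dictionaries, conditioned on the restricted isometry property, with independent i.i.d. coefficients on $T$.

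## III. PERFORMANCE ANALYSIS OF DCSP

***Definition 1*** (restricted isometry property, RIP [13]): The constant $\delta_s$ of a matrix $\mathbf A$ is the least $\delta$ such that $\big|\|\mathbf A\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\|\mathbf x\|_2^2$ for all $s$-sparse $\mathbf x$. Equivalently, it is the largest operator norm of $\mathbf A(J)^H\mathbf A(J)-\mathbf I$ over $|J|\le s$.

### *A. Convergence of DCSP*

Fix a node $q$, and write

$$g=|G_q|,\qquad \boldsymbol\alpha=\boldsymbol\alpha_q^0,\qquad p=\frac1K,\qquad r=\frac{K-1}{N-K},\qquad \Delta=p-r .$$

***Theorem 1*** Let Assumption 1 hold. Suppose that every dictionary has $\delta_{3K}\le0.206$, that $N\ge K^2$, and that

$$g\Delta^2\ge9.21 . \tag{3}$$

Then:

(a) $\Pr(\boldsymbol\alpha(n)>\boldsymbol\alpha(m))\ge0.99$ for every $n\in T$ and $m\in T_c$.

(b) With probability at least 0.99, $T_q^l=T$ for all $l\ge0$. On this event, (2) holds for all $l$ and node $q$ outputs $T$.

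Condition (3) is condition (5) of [1]. Part (a) is Proposition 1 of [1], and part (b) strengthens the convergence statement made there. Since $\Delta=(N-K^2)/(K(N-K))$, the hypotheses force $N>K^2$ and $r<p$.

*1) The estimate at initialization*

The following fact is the qualitative part of the initialization estimate in [2]. The standard thresholding argument proves it directly.

***Lemma 1*** If $\mathbf A_j$ has $\delta_{2K}<1/2$, then $\Omega_j^0\cap T\neq\varnothing$.

***Proof*:** Drop the index $j$, and put $\mathbf c=\mathbf A^H\mathbf A\mathbf x$, $\Omega=\Omega^0$ and $J=T\cup\Omega$. The RIP gives $\|\mathbf c(J)-\mathbf x(J)\|_2\le\delta_{2K}\|\mathbf x\|_2$. If $\Omega$ were disjoint from $T$, we would have

$$(1-\delta_{2K})\|\mathbf x\|_2\le\|\mathbf c(T)\|_2\le\|\mathbf c(\Omega)\|_2\le\delta_{2K}\|\mathbf x\|_2,$$

where the middle inequality follows from $\Omega=\operatorname{top}_K(\mathbf c)$. This contradicts $\delta_{2K}<1/2$. ■

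The lemma applies because $\delta_{2K}\le\delta_{3K}$. If $K=1$, every node votes for $T$ and the initial vote is always correct. In the rest of this part, let $K\ge2$.

Condition on the numbers $k_j=|\Omega_j^0\cap T|\ge1$. The bounds below do not depend on these numbers, so they also hold unconditionally. By Assumption 1, the $2g$ sets $\Omega_j^0\cap T$ and $\Omega_j^0\cap T_c$, $j\in G_q$, are now independent. For $n\in T$ and $m\in T_c$,

$$\Pr(n\in\Omega_j^0)=\frac{k_j}K\ge p,\qquad \Pr(m\in\Omega_j^0)=\frac{K-k_j}{N-K}\le r . \tag{4}$$

Part (a) will follow from Proposition 1 below. It also has the following direct proof, which uses only (4) and independence between nodes.

***Proof of Theorem 1(a)*:** Let $\lambda=\sqrt{p/r}>1$, and let $u$ and $v$ be the indicators of $n\in\Omega_j^0$ and $m\in\Omega_j^0$. Then

$$\lambda^{v-u}\le1+(\lambda-1)v-(1-\lambda^{-1})u .$$

This is an equality unless $u=v=1$, when it reads $2\le\lambda+\lambda^{-1}$. By (4), $E\lambda^{v-u}\le1-(\sqrt p-\sqrt r)^2$. Multiplying over $j\in G_q$ and applying Markov's inequality gives

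$$\Pr(\boldsymbol\alpha(m)\ge\boldsymbol\alpha(n))\le e^{-g(\sqrt p-\sqrt r)^2}\le e^{-g\Delta^2/(2p+2r)}\le e^{-0.6\times9.21}<0.004 .$$

Here we used $p\le1/2$ and $r\le1/3$. The latter holds because $N\ge5$ when $K=2$, and $r<p\le1/3$ otherwise. ■

The same method compares the weakest correct index with the strongest wrong one. Put

$$U=\min_{n\in T}\boldsymbol\alpha(n),\qquad W=\max_{m\in T_c}\boldsymbol\alpha(m).$$

If $U>W$, then $T_q^0=T$, however ties are broken.

***Proposition 1*** Under Assumption 1, if $K\ge2$, $N>K^2$, and every dictionary has $\delta_{2K}<1/2$, then

$$\Pr(W\ge U)\le\varepsilon_q:=16K^2(K-1)\exp\left(-\frac{K^2}{4(K-1)}\,g\Delta^2\right). \tag{5}$$

If (3) holds, then $\varepsilon_q<0.01$.

***Proof*:** For $\lambda\ge1$,

$$\lambda^{-U}\le\sum_{n\in T}\lambda^{-\boldsymbol\alpha(n)},\qquad \lambda^W\le1+\sum_{m\in T_c}\left(\lambda^{\boldsymbol\alpha(m)}-1\right).$$

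Indices that receive no votes contribute nothing to the second sum. Set $\varphi(s)=(1-s+s\lambda)^g-1$. Taking expectations and using (4), we get

$$E\lambda^{-U}\le K(1-p+p/\lambda)^g,\qquad E\lambda^W\le1+(N-K)\varphi(r).$$

Let $t=\max\{r,p/16\}<p$. Since $\varphi$ is convex on $[0,1]$ and $\varphi(0)=0$, we have $\varphi(r)\le(r/t)\varphi(t)$. Since $(N-K)r=K-1\ge t$, it follows that

$$E\lambda^W\le1+\frac{K-1}{t}\varphi(t)\le\frac{K-1}t(1-t+t\lambda)^g .$$

Choose $\lambda=a/b>1$, where $a=\sqrt{p(1-t)}$ and $b=\sqrt{t(1-p)}$. Expanding gives

$$(1-p+p/\lambda)(1-t+t\lambda)=1-a^2-b^2+a^2/\lambda+b^2\lambda=1-(a-b)^2 .$$

The variables $U$ and $W$ are independent, and $1/t\le16K$. Markov's inequality therefore yields

$$\Pr(W\ge U)\le E\lambda^{-U}\,E\lambda^W\le16K^2(K-1)\,e^{-g(a-b)^2}.$$

To obtain (5), it remains to check that

$$(a-b)^2\ge\frac{\Delta^2}{4p(1-p)} . \tag{6}$$

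- If $t=r$, then $a^2-b^2=\Delta$ and $(a+b)^2\le2(a^2+b^2)=2\big(p+r(1-2p)\big)\le4p(1-p)$. This gives (6).
- If $t=p/16$, then $(a-b)^2\ge p\big(\sqrt{31/32}-1/4\big)^2>p/2$. The right side of (6) is at most $p/2$, because $\Delta\le p\le1/2$.

Finally, assume (3). For $K=2$ we get $\varepsilon_q\le64e^{-9.21}<0.0065$, and for $K=3$ we get $\varepsilon_q\le288e^{-10.36}<0.0092$. For $K\ge4$, the inequality $K^2/(K-1)>K+1$ gives $\varepsilon_q\le16K^2(K-1)e^{-2.3(K+1)}$. This is less than 0.0078 at $K=4$, and the ratio of consecutive values is at most $(25/12)e^{-2.3}<1$. ■

*2) The estimate at the later iterations*

***Proof of Theorem 1(b)*:** With probability at least 0.99 we have $T_q^0=T$, by Proposition 1 if $K\ge2$ and by Lemma 1 if $K=1$. By (1), $\mathbf e_q(T)=\mathbf 0$. No set has a smaller residual, so Step 4 retains $T$ in every round. The left side of (2) is then zero for all $l$.

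The algorithm also terminates. A node fails to raise its flag only when its residual norm strictly decreases, and there are finitely many $K$-sets. ■

### *B. Communication overhead of DCSP*

On the event in Theorem 1(b), node $q$ reaches $T$ before any iteration, and hence within the iteration count of [1, eq. (32)].

For the whole network, set $\varepsilon_q=0$ if $K=1$. With probability at least $1-\sum_q\varepsilon_q$, all nodes start with $T$, raise their flags in round 1, and stop. Each node has then sent two $K$-sets and one flag to each neighbor. The total number of messages is

$$(2K+1)\sum_{q=1}^Q(|G_q|-1),$$

which is of order $K$ per link, compared with the estimate of order $K^2$ in [1].

If $N\ge2K^2$, then $\Delta\ge1/(2K)$, and (5) gives $\varepsilon_q\le16K^3e^{-|G_q|/(16K)}$. In this range, neighborhoods of size at least $16K\ln(16K^3Q/\eta)$ suffice for all nodes to succeed with probability at least $1-\eta$.

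## IV. THE ROLE OF THE UNIFORMITY ASSUMPTION

Independent signals do not imply Assumption 1, even when their coefficients are exchangeable. Fixed dictionaries can direct the wrong votes toward the same few indices.

***Proposition 2*** Let $K\ge3$ and $N\ge\max\{18K,K^2+1\}$. On the complete graph with $Q$ nodes, there are fixed dictionaries with $M=N-1$ and $\delta_{3K}\le0.2$, and i.i.d. signals with exchangeable coefficients on $T$, for which the following holds with probability tending to 1 as $Q\to\infty$. Every index in a fixed $K$-set $S\subset T_c$ receives more initial votes than every index in $T$, and every node outputs $S$.

***Proof*:** Choose $S\subset D\subset T_c$ with $|S|=K$ and $|D|=2K$, and put $R=T_c\setminus D$. For each $s\in S$, fix a vector supported on $D$ with distinct positive entries there, whose $K$ largest entries lie on $S$ and whose $K$-th largest lies at $s$. Let $s_j$ run cyclically through $S$, and let $\mathbf v_j$ be the vector belonging to $s_j$.

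Take $\theta>0$ sufficiently small, independently of $Q$, and choose $\mathbf A_j$ with

$$\mathbf A_j^H\mathbf A_j=\mathbf I+\theta(\mathbf 1_T\mathbf v_j^H+\mathbf v_j\mathbf 1_T^H)-\frac{\mathbf 1_R\mathbf 1_R^H}{|R|}.$$

The right side is positive semidefinite of rank $N-1$, so $N-1$ rows suffice. Its block structure gives

$$\delta_{3K}\le\max\{\theta\sqrt K\|\mathbf v_j\|_2,\;3K/|R|\}\le0.2 .$$

Let the indices $n_j$ be independent and uniform on $T$. Let $\mathbf x_j$ equal 1 at $n_j$ and $\theta^2$ elsewhere on $T$, and put $\sigma=1+(K-1)\theta^2$. Then $\mathbf A_j^H\mathbf y_j=\mathbf x_j+\theta\sigma\mathbf v_j$, so

$$\Omega_j^0=\{n_j\}\cup(S\setminus\{s_j\}).$$

The fraction of nodes voting for any given index of $S$ tends to $1-1/K$. For an index of $T$, it tends in probability to $1/K<1-1/K$. Other indices receive no votes. Thus $S$ wins strictly at every node with probability tending to 1.

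On this event, consider round 1. The vector $\mathbf A_j^H\mathbf e_j(S)$ vanishes on $S\cup R$, equals $\theta\sigma\mathbf v_j$ on $D\setminus S$, and equals $\mathbf x_j+O(\theta^2)$ on $T$. The fit in Step 2 therefore uses a set $\{n_j\}\cup D'$ with $S\subset D'\subset D$. Its coefficients $\mathbf z$ satisfy the normal equations

$$\mathbf z(n_j)+\theta\,\mathbf v_j(D')^H\mathbf z(D')=1,\qquad \mathbf z(D')=\theta\big(\sigma-\mathbf z(n_j)\big)\mathbf v_j(D').$$

The factor $\sigma-\mathbf z(n_j)$ is nonzero, since otherwise these equations would give $\sigma=1$. Also, $\mathbf z(n_j)\to1$ and $\mathbf z(D')\to\mathbf 0$ as $\theta\to0$. Hence the largest coefficient is at $n_j$, and the others are ordered in magnitude like the entries of $\mathbf v_j$. It follows that $\Omega_j^1=\Omega_j^0$. The vote returns $S$ again, no residual decreases, and all nodes stop. ■

Since (3) holds for large $Q$, both parts of Theorem 1 fail if Assumption 1 is replaced by independence of the signals alone.

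## V. CONCLUSION

In the model of [1] and under its numerical hypotheses, the convergence of DCSP follows from the initial vote alone. Every local estimate contains a correct index, the vote separates all correct indices from all wrong ones, and the residual test preserves the result. The argument also supplies an explicit failure probability for the whole run at a node. It does not explain the good performance reported in [1] for very small neighborhoods, which lie outside condition (3) and hence outside the original theorem as well.
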